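# Autobidding Auctions with Cancellable LLM-Powered Creatives: Securing the Stackelberg Value Without Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that pays a Large Language Model (LLM) to enhance ads faces budget-constrained autobidders, whose equilibria may be multiple and whose dynamics may cycle. We study the Platform-Investment Mechanism of Wang et al. (2026) with one added option: the platform may cancel a winning ad. Queries are i.i.d. from a known finite distribution, bids do not exceed values, and the platform observes the pacing multipliers and breaks ties.

For GSP, VCG and first-price position auctions with any number of agents, we prove that three quantities coincide: the net revenue of the best equilibrium, the net revenue obtainable by dictating fixed multipliers, and the long-run net revenue that can be guaranteed against a class of pacing algorithms that includes dual descent. The guarantee requires neither uniqueness nor convergence.

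For single-slot second-price auctions, we determine how much more an adaptive platform can earn. If positive values within an auction differ by a factor of at most $\Delta$ and the LLM lifts click-through rates by a factor of at most $\rho$, the worst-case ratio is $\Theta(1+\log\Delta/\log(\rho\log\Delta))$. Without cancellation it is unbounded for every $\rho>1$, even with three agents and $\Delta=2$. For the single-slot problem with cancellation and piecewise-linear lifts, we also give a polynomial-time $O(\log\Delta)$-approximation and show that the factor $(\log\Delta)^{1-\varepsilon}$ is NP-hard to achieve.

## 1. Introduction

Generative models have made the quality of an ad something that a platform can buy, one auction at a time. The return on that purchase depends on automated bidders, which lower their bids when they overspend and raise them when they underspend. An investment therefore changes the prices of all later auctions.

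Wang et al. (2026) model this interaction as a Stackelberg game. In their Platform-Investment Mechanism (PIM), ads are ranked by predicted enhanced quality, and the LLM is run only for the winner. They identify two obstacles to optimizing investment: the followers have several equilibria, and the followers keep learning. Their approach regularizes the followers' game, lets it converge, and moves the leader slowly toward a stationary point. However, the uniqueness argument (their Appendix E.1) needs a large regularization weight, while the approximation guarantee needs a small one.

Two questions remain. Can the platform secure its *global* Stackelberg value when the followers may never settle? And how much does it give up by aiming for an equilibrium at all?

We answer both for a platform that may **cancel** a winning ad, leaving the slot empty. This option can only raise the Stackelberg value. Throughout, the platform knows the finite query distribution, observes the pacing multipliers, and breaks ties. Our contributions are:

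(1) **The Equilibrium Constraint Is Free:** In GSP, VCG and first-price position auctions, every budget-feasible outcome at fixed multipliers is matched in net revenue by an exact equilibrium (Theorem 3.2). The bilevel problem becomes a single-level problem.

(2) **The Optimal Guarantee Without Convergence:** In the same auctions, an explicit policy earns the Stackelberg value, up to a total loss of $O(T^{3/4})$ over $T$ rounds, against all *responsive* agents (Theorem 5.1). These are agents that respect their budgets and do not persistently underspend while shading their bids. No policy guarantees a higher long-run revenue (Theorem 5.2).

(3) **The Value of Adaptivity:** In single-slot second-price auctions, the best adaptive policy earns at most $O(1+\log\Delta/\log(\rho\log\Delta))$ times the Stackelberg value, whatever the budgets and the number of agents. The bound is tight against dual descent for every concave lift function (Theorem 5.3). If cancellation is forbidden and $\rho>1$, no finite bound exists (Theorem 5.4).

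(4) **Approximability:** For single-slot second-price auctions with piecewise-linear lifts, a logarithmic approximation is computable in polynomial time. The exponent of the logarithm is optimal unless P = NP (Theorem 6.1).

### 1.1. Related Work

Second-price pacing equilibria exist but need not be unique (Conitzer et al., 2022b), and they are PPAD-hard to compute (Chen et al., 2024; Liu, 2026). Pacing dynamics converge under strong monotonicity (Balseiro & Gur, 2019) or own-spend dominance (Afiouni & Kroer, 2026), but cycles are observed in small markets (Yang et al., 2026). Without convergence, Gaitonde et al. (2023) guarantee half of the optimal liquid welfare. Our guarantee concerns the optimal equilibrium revenue, net of costs, and it uses an active platform.

The closest antecedent of Theorem 3.2 is for first-price auctions without investment, where the equilibrium maximizes revenue among budget-feasible multipliers (Conitzer et al., 2022a). We obtain an analogue for second-price and multi-slot auctions with costly quality. Cancellation differs from throttling (Balseiro et al., 2021) in that a cancelled agent keeps its rank and still sets prices.

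A second line of work asks how much an optimizer can extract from learners (Braverman et al., 2018; Deng et al., 2019), or steers learners with payments (Zhang et al., 2024). Closest to us, Fikioris et al. (2026) show, under a distributional assumption, that a rival bidder facing *one* pacing controller cannot asymptotically beat a budgeted Stackelberg benchmark. We consider a platform facing *many* controllers. It can beat its Stackelberg benchmark, and we determine the worst-case factor.

We borrow several tools. Random partitions and geometric price scales come from item pricing (Guruswami et al., 2005; Balcan & Blum, 2007). The program in Lemma C.1 is a fixed-price form of that of Shmyrev (2009). Theorem 5.2 uses the fixed-point rounding of Kakade & Foster (2008). Our hardness proof adapts the graph-product method of Chalermsook et al. (2013).

## 2. Model and Preliminaries

There are $n\ge2$ agents and a finite set of query types $\omega$ with probabilities $\pi_\omega>0$. Agent $i$ has a per-round budget $b_i>0$. Its baseline impression value, the value per click times the click-through rate, is $u_{\omega i}\ge0$.

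An investment $c\in[0,\bar c]$ multiplies the click-through rate by $\phi(c)$. The *lift function* $\phi$ is continuous, nondecreasing and concave, with $\phi(0)=1$ and $\phi(\bar c)=\rho$. The curve fitted by Wang et al. has this form. Let $\bar u=\rho\max_{\omega,i}u_{\omega i}$. A market has *spread at most* $\Delta$ if $u_{\omega k}\le\Delta u_{\omega i}$ whenever $u_{\omega i}>0$.

### 2.1. The Platform-Investment Mechanism with Cancellation

Each round has four stages. We omit the round superscript $t$ when it is clear.

(1) **Pacing:** The agents fix multipliers $\lambda\in[1,\infty)^n$. A type $\omega\sim\pi$ is then drawn, independently of $\lambda$ and of the past.

(2) **Investment Decision:** The platform observes $(\lambda,\omega)$ and chooses $c\in[0,\bar c]^n$. Agent $i$ has score $e_i=u_{\omega i}\phi(c_i)/\lambda_i$.

(3) **Auction:** The agents are ranked by score, with ties broken by the platform. Position $s$ has price $P_s(e)$.

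(4) **Execution:** The platform executes a set $X$ of agents. Each $i\in X$ pays the price $z_i$ of its position and costs the platform $c_i$. Every other agent is cancelled: it pays $z_i=0$, costs nothing, and leaves its position empty.

An *action* consists of the investments, the ranking and $X$. Its net revenue is $\sum_{i\in X}(z_i-c_i)$.

We assume that each $P_s$ is a continuous, nondecreasing function of the sorted scores $e_{(1)}\ge\dots\ge e_{(n)}$, homogeneous of degree one. We also assume $0\le P_s\le e_{(s)}$ and $P_1\ge\dots\ge P_n$. GSP, VCG and generalized first-price auctions with nonincreasing position weights in $[0,1]$ all qualify. The *single-slot* case means $P_1=e_{(2)}$ and $P_s=0$ for $s>1$.

Besides cancellation, we differ from Wang et al. in two conventions that are standard for pacing equilibria (Conitzer et al., 2022b). Multipliers are at least one, and ties need not be broken uniformly.

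### 2.2. Agent Strategy and Equilibrium

A *plan* $\sigma$ at $\lambda$ assigns a distribution over actions to each type. Let $s_i$ be the expected payment of agent $i$ under the plan, and let $J$ be the expected net revenue.

**Definition 2.1** (Feasibility and Equilibrium). The pair $(\lambda,\sigma)$ is *feasible* if $s_i\le b_i$ for all $i$. It is an *equilibrium* if, in addition, $s_i=b_i$ whenever $\lambda_i>1$.

With a single slot, this is an ordinary second-price pacing equilibrium on the enhanced queries that are not cancelled.

Let $\mathcal K(\lambda)$ be the set of vectors $(s,J)$ of plans at $\lambda$. For each type, the outcomes of actions form a uniformly bounded set with a closed graph in $\lambda$. The set $\mathcal K(\lambda)$ is the $\pi$-weighted sum of their convex hulls. By Carathéodory's theorem, $\mathcal K$ has compact convex values and a closed graph.

### 2.3. The Leader's Optimization Problem

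The *Stackelberg value* is
$$V=\max\{J:(\lambda,\sigma)\text{ is an equilibrium}\}.\tag{1}$$
Cancelling everything at $\lambda=\mathbf 1$ is an equilibrium, and every equilibrium has $\lambda_i\le\max\{1,\bar u/b_i\}$. Hence the maximum exists. This benchmark is optimistic, since the platform chooses the equilibrium.

## 3. Stackelberg Game Analysis

When some agents raise their bids, others pay more and may lose their positions. The next lemma shows that the platform can absorb both effects. It can keep the same list of payments, up to a common factor, and shift them toward the agents whose bids rose most.

**Lemma 3.1** (Payment Exchange). *Fix a type and an action at $\lambda^*$ with payment vector $z^*$ and total cost $C^*$. For any $\lambda$, let $r_k=\lambda_k/\lambda_k^*$ and $r=\max\{1,r_1,\dots,r_n\}$. There are a permutation $w$ of $z^*$ and a randomized action at $\lambda$ such that:*

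*(i) agent $k$ pays $w_k/r$ in expectation, and the cost never exceeds $C^*$;*

*(ii) $w_k\le z_k^*$ whenever $r_k=r$;*

*(iii) $\sum_k g(r_k)w_k\le\sum_k g(r_k)z_k^*$ for every nondecreasing function $g$.*

**Theorem 3.2** (The Equilibrium Constraint Is Free). *For every feasible pair $(\lambda^*,\sigma^*)$ there is an equilibrium with $\lambda\le\lambda^*$ and at least the same net revenue. Hence*
$$V=\max\{J:(\lambda,\sigma)\text{ is feasible}\}.$$

*Sketch.* On the box $[\mathbf 1,\lambda^*]$, Lemma 3.1 preserves net revenue and keeps every agent on an upper face within its budget. An equilibrium theorem for inward-pointing correspondences then applies (Appendix A). □

## 4. Online Learning in the Follower's Subgame

By *dual descent* we mean the update of Wang et al. without the regularizer:
$$\lambda_i^1=1,\qquad \lambda_i^{t+1}=\max\{1,\lambda_i^t+\eta_t(z_i^t-b_i)\},\qquad \eta_t=\eta/\sqrt t,\tag{2}$$
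where $\eta>0$. Our positive results use only two of its properties.

**Definition 4.1** (Responsive Agents). The agents are *responsive* under a platform policy if their multipliers are uniformly bounded and there is a constant $D$ such that, for all $T$, $i$ and $a\ge1$,
$$\mathbb E\sum_{t\le T}(z_i^t-b_i)\le D\sqrt T,\tag{3}$$
$$\mathbb E\sum_{t\le T}(\lambda_i^t-a)^+(b_i-z_i^t)\le D\sqrt T.\tag{4}$$

Condition (3) is the budget constraint. Condition (4) rules out persistent underspending above any multiplier level. Responsive agents may use different algorithms, randomize, and coordinate.

**Lemma 4.2.** *Dual descent is responsive under every policy. It keeps $\lambda_i^t\le1+\bar u/b_i+\eta\bar u$, and it satisfies (3) and (4) on every sample path.*

In particular, refunding all overspending by dual descent would not change long-run revenue.

## 5. Online Learning for the Stackelberg Game

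A *policy* maps the history and the current $(\lambda,\omega)$ to a distribution over actions. Its *long-run revenue* is the limit inferior of its expected average net revenue. Taking the supremum over policies gives three values:

- $V^-$, against the least favorable responsive agents;
- $V^{\rm dd}$, against dual descent;
- $V^+$, against the most favorable responsive agents.

By Lemma 4.2, $V^-\le V^{\rm dd}\le V^+$.

### 5.1. The Payment-Tracking Algorithm

Our policy tracks the payments of a target outcome. It does not require the multipliers to approach their targets.

> **Algorithm 1: Payment Tracking**
>
> **Input:** a feasible pair $(\lambda^*,\sigma^*)$ and a tolerance $\kappa>0$. In each round:
> 1. Observe $(\lambda,\omega)$ and draw an action from $\sigma^*(\omega)$.
> 2. Convert it into an action at $\lambda$ by Lemma 3.1.
> 3. In addition, cancel every agent $k$ with $\lambda_k>(1+\kappa)\lambda_k^*$.

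**Theorem 5.1** (Guarantee Without Convergence). *Let the input pair have net revenue $J^*$, and let $B=\sum_i b_i$. Against responsive agents, the expected net revenue of Algorithm 1 over $T$ rounds is at least*
$$J^*T-B\kappa T-D\sqrt T\Big(\frac n\kappa+B\sum_i\frac1{b_i}\Big).$$
*With an optimal pair and $\kappa=T^{-1/4}$, this is $VT-O(T^{3/4})$.*

**Theorem 5.2** (The Optimal Guarantee). *In every market of Section 2, $V^-=V$.*

Thus the platform can secure against the worst responsive agents what it would earn by choosing the equilibrium.

### 5.2. The Value of Adaptivity

A platform may earn more than $V$ by keeping the multipliers in motion. For $\Delta\ge16$, let
$$\Gamma=\frac{\ln\Delta}{\ln(\rho\ln\Delta)}.$$

**Theorem 5.3** (Tight Adaptivity Gap). *Fix any lift function $\phi$ and any $\Delta\ge16$.*

*(a) Every single-slot market with spread at most $\Delta$ satisfies $V^+\le(64+112\Gamma)V$.*

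*(b) Some single-slot market with spread at most $\Delta$ has $V>0$ and $V^{\rm dd}\ge\max\{1,\Gamma/72\}\,V$.*

*Sketch.* Investment in a loser is never paid for, so a loser with score $q$ can support any price in $[q,\rho q]$. We reserve a random half of the agents to set prices in this way. Sales at frequent price levels are recovered by freezing the multipliers of a random round. Sales at rare price levels use little supply, so they can be replaced by more sales at a lower price. Concavity of $\phi$ keeps their total cost from rising. In (b), the platform cycles one price-setter through $\Omega(\Gamma)$ levels and exhausts a different group's budgets at each level (Appendices C.3 and C.4). □

Theorems 5.1 and 5.3 together show that one policy, run against any responsive agents, is within a factor $O(1+\Gamma)$ of every policy run against any responsive agents. Without cancellation, the equilibrium benchmark gives no such bound.

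**Theorem 5.4** (Mandatory Execution). *Suppose the winner must always be executed. For every $\phi$ with $\rho>1$ and every $\varepsilon>0$, there is a single-slot market with three agents, two types and spread $2$ with the following property. Every equilibrium has net revenue at most $\varepsilon$, yet some policy has long-run revenue at least $1/5$ against dual descent.*

## 6. Computational Complexity

Algorithm 1 needs only a feasible pair, so the platform never has to compute an equilibrium.

**Theorem 6.1** (Approximability). *Consider single-slot markets with rational data, piecewise-linear $\phi$, and spread at most $\Delta$, where $\Delta\ge16$.*

*(a) One can compute in polynomial time a feasible pair with net revenue at least*
$$\frac{V^+}{16\,(1+\lceil\ln\Delta/\ln(2\rho)\rceil)}.$$

*(b) For every fixed $\phi$ and $\varepsilon\in(0,1)$, approximating $V$ within a factor $(\ln\Delta)^{1-\varepsilon}$ is NP-hard.*

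## 7. Discussion and Conclusion

Once execution is optional, neither multiple equilibria nor non-convergence reduces the revenue that a platform can guarantee. In the single-slot case, the remaining losses come from computation and from aiming at a fixed target. Both are at most logarithmic in the spread.

The results have limits. The platform knows the query distribution. Agents are assumed to pace, and we do not claim that pacing is a best response to a feedback policy. Algorithm 1 may cancel a constant fraction of impressions, and it carries no welfare guarantee. The adaptivity gap for several slots remains open.

## Impact Statement

Our analysis shows that predicted enhancements of losing ads can raise prices without any inference being run, and that a platform can profit from destabilizing its autobidders. Both effects are relevant to the auditing of ad auctions.

# A. Omitted Proofs from Section 3

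## A.1. Proof of Lemma 3.1

Let $c^*$, $e^*$ and $X$ be the investments, scores and executed set of the given action.

**1. Investments.** For $k\in X$, set $\tilde r_k=r_k$ and $c_k=c_k^*$. For $k\notin X$, set $\tilde r_k=\min\{r,r_k\phi(c_k^*)\}$, and let $c_k$ be the least investment with $\phi(c_k)=\phi(c_k^*)r_k/\tilde r_k$. It exists because this number lies in $[1,\phi(c_k^*)]$.

For every $k$ we have $r_k\le\tilde r_k\le r$, and the new score is $e_k=e_k^*/\tilde r_k$. If $k\notin X$ and $\tilde r_k<r$, then $c_k=0$.

**2. Tokens.** Give each $k\in X$ a token of weight $z_k^*$, and start from the old ranking. While some agent $k$ is directly below an agent $i$ with $e_k>e_i$, swap them. If $i$ holds a token, the two agents also exchange their holdings, so that tokens stay in their positions. Otherwise $k$ keeps whatever it holds.

Each pair is swapped at most once, so the process ends with a ranking consistent with $e$. For the same reason, $e_k^*\le e_i^*$ at every swap, which forces $\tilde r_k<\tilde r_i$. Tokens never move down and never pass each other. Their weights therefore remain nonincreasing along the ranking.

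Consequently each swap transfers a nonnegative amount of weight to an agent with strictly smaller $\tilde r$. Let $w_k$ be the final weight held by $k$, or zero if $k$ has no token.

An agent with $r_k=r$ never gains weight, which proves (ii). Since $\tilde r_k=r_k$ on $X$,
$$\sum_k g(r_k)w_k\le\sum_k g(\tilde r_k)w_k\le\sum_k g(\tilde r_k)z_k^*=\sum_k g(r_k)z_k^*,$$
which proves (iii).

**3. Execution.** Suppose $k$ ends in position $s$ with a token. The token started at a position $s'\ge s$, and $e\ge e^*/r$. Hence
$$w_k=P_{s'}(e^*)\le P_s(e^*)\le rP_s(e).$$
If $w_k>0$, execute $k$ with probability $w_k/(rP_s(e))$. Cancel everyone else.

A token holder outside $X$ has overtaken someone. It thus has $\tilde r_k<r$ and $c_k=0$. The cost is therefore at most $C^*$, which proves (i). □

## A.2. Proof of Theorem 3.2

We use the following theorem (Aubin & Frankowska, 1990, Theorem 3.2.1). Let $Q\subset\mathbb R^n$ be nonempty, compact and convex. Let $F$ be an upper semicontinuous correspondence on $Q$ with nonempty closed convex values in $\mathbb R^n$. If $F(x)$ meets the tangent cone of $Q$ at every $x\in Q$, then $0\in F(x)$ for some $x\in Q$.

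Let $J^*$ be the net revenue of the given pair. Take $Q=\prod_i[1,\lambda_i^*]$ and
$$F(\lambda)=\{s-b+y:\ (s,J)\in\mathcal K(\lambda),\ J\ge J^*,\ 0\le y\le b,\ y_i(\lambda_i-1)=0\ \forall i\}.$$
This correspondence is bounded and convex-valued, and it has a closed graph. It is therefore upper semicontinuous.

For $\lambda\in Q$ we have $r=1$. Applying Lemma 3.1 to each action of $\sigma^*$ gives a plan at $\lambda$ with $J\ge J^*$. By (ii), this plan has $s_i\le b_i$ whenever $\lambda_i=\lambda_i^*$.

Set $y_i=(b_i-s_i)^+$ if $\lambda_i=1$, and $y_i=0$ otherwise. Then coordinate $i$ of $s-b+y$ is nonnegative if $\lambda_i=1$ and nonpositive if $\lambda_i=\lambda_i^*$. So this vector lies in $F(\lambda)$ and in the tangent cone.

Hence $0\in F(\lambda)$ for some $\lambda\in Q$. The corresponding plan has $s=b-y$ and $J\ge J^*$, so it forms the required equilibrium. □

# B. Omitted Proofs from Section 4

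*Proof of Lemma 4.2.* Since $z_i^t\le\bar u/\lambda_i^t$, the multiplier rises only when it is below $\bar u/b_i$, and then by at most $\eta\bar u$. This gives the stated bound.

For any sequence $h_t\in[0,H]$, summation by parts gives
$$\Big|\sum_{t\le T}\frac{h_{t+1}-h_t}{\eta_t}\Big|\le\frac H{\eta_T}.\tag{5}$$
Because $z_i^t-b_i\le(\lambda_i^{t+1}-\lambda_i^t)/\eta_t$, inequality (3) follows.

Now let $h(x)=\frac12((x-a)^+)^2$. This function has a 1-Lipschitz derivative and vanishes for $x\le1$, so the projection in (2) does not change its value. Thus
$$(\lambda_i^t-a)^+(b_i-z_i^t)\le\frac{h(\lambda_i^t)-h(\lambda_i^{t+1})}{\eta_t}+\frac{\eta_t}2(\bar u+b_i)^2.$$
Summing and applying (5) gives (4), with a constant independent of $a$. □

# C. Omitted Proofs from Section 5

## C.1. Proof of Theorem 5.1

Condition on the history and on $\lambda^t$. Let $\bar w_k$ be the expectation of $w_k$ over the type and the drawn action. Let $Y_t$ be the sum of $\bar w_k$ over the agents with $r_k>1+\kappa$.

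The sum of all $\bar w_k$ equals the target's total expected payment, which is at most $B$. By Lemma 3.1(i), the expected net revenue of the round is at least
$$J^*-B(r^t-1)-Y_t.\tag{6}$$

**1. Bounding $r^t$.** Agent $k$ pays nothing when $\lambda_k>a_k:=(1+\kappa)\lambda_k^*$. So (4) gives $\mathbb E\sum_t(\lambda_k^t-a_k)^+\le D\sqrt T/b_k$. Also $r^t-1\le\kappa+\sum_k(\lambda_k^t-a_k)^+$. Therefore
$$\mathbb E\sum_{t\le T}(r^t-1)\le\kappa T+D\sqrt T\sum_k\frac1{b_k}.$$

**2. Bounding $Y_t$.** Let $g_k=(r_k-1)^+=(\lambda_k-\lambda_k^*)^+/\lambda_k^*$. Lemma 3.1(iii) and feasibility of the target give $\sum_k g_k\bar w_k\le\sum_k g_kb_k$.

The agents counted in $Y_t$ have $g_k>\kappa$ and pay nothing. Every other agent pays at most $\bar w_k$ in expectation. Hence the conditional expectation of $\sum_k g_k(b_k-z_k)$ is at least $\kappa Y_t$. Applying (4) with $a=\lambda_k^*$ yields $\mathbb E\sum_tY_t\le nD\sqrt T/\kappa$.

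Summing (6) over $t$ completes the proof. □

## C.2. Proof of Theorem 5.2

Theorem 5.1 gives $V^-\ge V-B\kappa$ for every $\kappa>0$. For the converse, fix a policy. We construct responsive agents against which its long-run revenue is at most $V$.

Given the history before round $t$, let $(s(\lambda),J(\lambda))\in\mathcal K(\lambda)$ be the expected outcome if the agents choose $\lambda$. Let $\Lambda=2+\bar u/\min_i b_i$. Triangulate $[1,\Lambda]^n$ by simplices of diameter at most $t^{-1/2}$. Let $(\tilde s,\tilde J)$ interpolate $(s,J)$ linearly from the vertices.

By Brouwer's theorem, the map sending $x$ to the projection of $x+\tilde s(x)-b$ onto the cube has a fixed point. Let $x$ be the lexicographically least one. On the face $x_i=\Lambda$ we have $\tilde s_i\le\bar u/\Lambda<b_i$, so $x$ lies on no upper face. Consequently
$$\tilde s_i(x)\le b_i,\qquad(x_i-1)(b_i-\tilde s_i(x))=0\quad\text{for all }i.\tag{7}$$

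The agents draw $\lambda^t$ from the vertices of a simplex containing $x$, using the barycentric coordinates of $x$ as probabilities. Condition (3) follows from (7). The $t$-th term of (4) would have conditional expectation zero if $\lambda_i^t$ were replaced by $x_i$. Its conditional expectation is therefore at most $(b_i+\bar u)t^{-1/2}$, and (4) holds.

Finally, take any sequence of histories with $t\to\infty$, and any limit point $(x,s,J)$ of $(x,\tilde s(x),\tilde J(x))$. Since $\mathcal K$ is bounded and has convex values and a closed graph, $(s,J)\in\mathcal K(x)$. By (7) this limit is an equilibrium, so $J\le V$. Thus round $t$ earns at most $V+o(1)$ in expectation, uniformly over histories. □

## C.3. Proof of Theorem 5.3(a)

A *quote* consists of a set $S$ of price-setting agents and numbers $\bar\lambda_k\ge1$ for $k\in S$. Let $q_\omega=\max_{k\in S}u_{\omega k}/\bar\lambda_k$, with $q_\omega=0$ if $S$ is empty.

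A *schedule* for the quote is a finite list of entries $j$. Each entry has a type $\omega_j$, a buyer $i_j\notin S$, a price $p_j$, an investment $c_j<p_j$ and a mass $\mu_j\ge0$. We require
$$q_{\omega_j}\le p_j\le\min\{\rho q_{\omega_j},\,u_{\omega_ji_j}\phi(c_j)\},\qquad\sum_{j:\omega_j=\omega}\mu_j\le\pi_\omega,\qquad\sum_{j:i_j=i}\mu_jp_j\le b_i.$$
Its *profit* is $\sum_j\mu_j(p_j-c_j)$. By Carathéodory's theorem, allowing a finite measure over entries gives the same profits.

A schedule ignores competition among buyers. Restoring that competition costs at most a factor of two.

**Lemma C.1.** *A schedule with profit $\Pi$ yields a feasible pair with net revenue at least $\Pi/2$. In particular, $\Pi\le2V$.*

*Proof.* Let $a_{jk}=u_{\omega_jk}\phi(c_j)$ for $k=i_j$, and $a_{jk}=u_{\omega_jk}$ otherwise. Over the pairs with $a_{jk}>0$, solve
$$\max_{x\ge0}\ \sum_{j,k}x_{jk}\ln\frac{a_{jk}}{p_j}\quad\text{s.t.}\quad\sum_kx_{jk}\le\mu_jp_j,\quad\sum_jx_{jk}\le b_k.\tag{8}$$
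Let $\ln\lambda_k\ge0$ be optimal dual variables for the budget constraints. Call $k$ *saturated* if its budget constraint is tight. Complementary slackness gives two facts:

- If $x_{jk}>0$, then $a_{jk}/\lambda_k\ge p_j$, and $a_{jk}/\lambda_k\ge a_{jl}/\lambda_l$ for all $l$.
- Unsaturated agents have $\lambda_k=1$.

The objective coefficient of $x_{ji_j}$ is nonnegative. After increasing these variables greedily, we may assume that $\sum_kx_{jk}=\mu_jp_j$ whenever $i_j$ is unsaturated.

Every $k\in S$ has $\lambda_k\le\bar\lambda_k$. Indeed, if $\lambda_k>1$, then some $x_{jk}$ is positive, and
$$u_{\omega_jk}/\lambda_k\ge p_j\ge q_{\omega_j}\ge u_{\omega_jk}/\bar\lambda_k.$$

We now build a plan at $\lambda$. Consider each pair with $x_{jk}>0$ such that $k\notin S$ or $i_j$ is unsaturated. Invest $c_j$ in $i_j$ and nothing in the others, so that $k$ has a highest score. We arrange a price $p'\ge p_j$ as follows.

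- If $k\in S$, then $\lambda_{i_j}=1$. The loser $i_j$ already has score at least $p_j$.
- If $k\notin S$, the agent attaining $q_{\omega_j}$ has score at least $q_{\omega_j}\ge p_j/\rho$. If that score is below $p_j$, invest to raise it to $p_j$. Agent $k$ still has a highest score.

Rank $k$ first and execute it on a mass $x_{jk}/p'\le x_{jk}/p_j$ of queries of type $\omega_j$. Cancel all remaining queries. The constraints of (8) show that supply suffices and budgets hold.

Each such pair collects $x_{jk}$. It costs at most $x_{jk}c_j/p_j$ if $k=i_j$, and nothing otherwise. In particular, each has nonnegative net revenue.

An entry with an unsaturated buyer is fully assigned, so its pairs earn at least its scheduled profit. A saturated buyer pays its whole budget, at no more than its scheduled cost, so its pairs earn at least its scheduled profit. The plan's net revenue is thus at least each of two quantities that sum to $\Pi$. The last claim follows from Theorem 3.2. □

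Now fix a policy, responsive agents and a horizon $T$, and pick a round uniformly at random. A *sale* $\xi=(i,k,p,c)$ records that the winner $i$ was executed with investment $c$, at a price $p>c$ set by the runner-up $k$. Every sale of type $\omega$ satisfies
$$0<p\le u_{\omega i}\phi(c),\qquad p\le\rho u_{\omega k}.\tag{9}$$

Let $\nu_\omega$ be the sub-probability law of the sale, given that the type is $\omega$. The average net revenue is at most
$$\Pi=\sum_\omega\pi_\omega\int(p-c)\,d\nu_\omega.$$
By (3), these sales charge each agent $i$ at most $(1+\delta)b_i$, where $\delta=O(T^{-1/2})$. Fix $K>1$, and let $M_K=1+\lceil\ln\Delta/\ln(\rho K)\rceil$.

**Step 1: Resale.** A quote *covers* a sale of type $\omega$ if
$$i\notin S,\qquad q_\omega\le u_{\omega i}\phi(c),\qquad p\le K\rho q_\omega.$$
In that case, let $P$ be the point of $[q_\omega,\rho q_\omega]$ nearest to $p$. Replace the sale by $p/P$ sales to $i$ at price $P$, each with investment $c\min\{1,P/p\}$.

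The buyer's enhanced value is at least $P$. If $P>p$, this holds because $P=q_\omega$. If $P\le p$, it follows from (9) and from $\phi(\theta c)\ge\theta\phi(c)$ for $\theta\in[0,1]$.

The total payment is unchanged, and the total cost does not rise. The supply factor $p/P$ is at most $K$. It exceeds one only if $p\in(\rho q_\omega,K\rho q_\omega]$. Dividing all masses by $K(1+\delta)$ therefore turns the covered sales into a schedule.

Call a sale $\xi$ of type $\omega$ *dense* if
$$\nu_\omega\{\xi':\ p/K\le p'\le p,\ k'\ne i\}>1/K,$$
and *sparse* otherwise. Write $\Pi=\Pi_{\rm dense}+\Pi_{\rm sparse}$. In the next two steps, $S$ contains each agent independently with probability $1/2$.

**Step 2: Dense sales.** Let $\bar\lambda$ be the multipliers of an independent copy of the random round. A round's type is independent of its multipliers. So, when considering a dense sale $\xi$ of type $\omega$, we may condition the copy to have type $\omega$ without changing the law of $\bar\lambda$.

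With probability more than $1/K$, the copy produces a sale $\xi'$ with $p/K\le p'\le p$ and $k'\ne i$. Given this, with probability at least $1/8$ we have $k'\in S$ and $i,i'\notin S$.

Then $q_\omega\le p'$, because every agent in $S$ lost that auction. Also $p'\le\rho q_\omega$, because $k'\in S$. Together with (9), this shows that the quote covers $\xi$.

Each dense sale is thus covered with probability at least $1/(8K)$. Step 1 and Lemma C.1 give
$$\Pi_{\rm dense}\le16K^2(1+\delta)V.$$

**Step 3: Sparse sales.** Draw $m$ uniformly from $\{0,\dots,M_K-1\}$, and let $\bar\lambda_l=(\rho K)^m$ for all $l\in S$. We claim that every sale satisfies
$$\Pr[\text{the sale is covered and }k\in S]\ge\frac1{4M_K}.\tag{10}$$

With probability $1/4$ we have $i\notin S$ and $k\in S$. Given such an $S$, consider the least $m\ge0$ with $q_\omega\le u_{\omega i}\phi(c)$. The spread bound gives $m\le M_K-1$. If $m=0$, then $\rho q_\omega\ge\rho u_{\omega k}\ge p$. If $m>0$, minimality gives $K\rho q_\omega>u_{\omega i}\phi(c)\ge p$. This proves (10).

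Fix the quote and the type. Let $A$ be the set of sparse sales with $i\notin S$, $k\in S$ and $p\in(\rho q_\omega,K\rho q_\omega]$. If $\xi,\xi'\in A$, then $p'\ge p/K$ and $k'\ne i$. Sparsity therefore gives
$$\nu_\omega\{\xi'\in A:p'\le p\}\le1/K\quad\text{for each }\xi\in A.$$
Integrating over $\xi\in A$ and using symmetry, we get $\nu_\omega(A)^2/2\le\nu_\omega(A)/K$. Hence $\nu_\omega(A)\le2/K$.

Reselling the covered sparse sales with $k\in S$ thus uses at most $1+K\cdot(2/K)=3$ times the supply of each type. Dividing their masses by $3(1+\delta)$ gives a schedule. By (10) and Lemma C.1,
$$\Pi_{\rm sparse}\le24M_K(1+\delta)V.$$

**Step 4: Choice of $K$.** Letting $T\to\infty$ gives $V^+\le(16K^2+24M_K)V$.

Take $K=\sqrt{1+\Gamma}$, and write $y=\rho\ln\Delta$. Then $y=\rho\Gamma\ln y\le\rho\Gamma\sqrt y$, so $y\le(\rho K)^4$. Hence $\ln\Delta/\ln(\rho K)\le4\Gamma$ and $M_K\le2+4\Gamma$. This gives $V^+\le(64+112\Gamma)V$. □

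## C.4. Proof of Theorem 5.3(b)

We measure time by the *clock* $\tau_t=\sum_{s<t}\eta_s$, and use a standard averaging fact.

**Lemma C.2.** *Almost surely, for every $\varepsilon>0$, all sufficiently large $s$, all $t>s$ and all $\omega$,*
$$\Big|\sum_{v=s}^{t-1}\eta_v(\mathbf 1\{\omega^v=\omega\}-\pi_\omega)\Big|\le\varepsilon(1+\tau_t-\tau_s).$$

*Proof.* If $\tau_t-\tau_s\le2$, then $\sum_v\eta_v^2\le2\eta_s$. By Hoeffding's inequality, the left side exceeds $\varepsilon$ with probability at most $2e^{-\varepsilon^2/\eta_s}$. There are $O(\sqrt s)$ such $t$ for each $s$, so the Borel–Cantelli lemma applies. A longer late window splits into at most $1+\tau_t-\tau_s$ windows of this kind. □

We work on this event. Suppose that, throughout a late interval, an agent pays at least $a_\omega$ on every query of type $\omega$. Then its unprojected increments sum to at least $\sum_\omega\pi_\omega a_\omega-b_i$ times the clock length, up to an error of $o(1)\cdot(1+\text{length})$. The same holds with "at most" in place of "at least". Rates below are meant in this sense.

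**1. The market.** For an integer $L\ge1$, set
$$Q=256\rho^2L,\qquad\gamma=\Big(2\sum_{l=1}^LQ^l\Big)^{-1},\qquad b=\frac\gamma{16L},\qquad H=\frac{6Q^L}b,\qquad N=\lceil3LHb\rceil.$$
Agent $0$ and a *helper* each have budget $b$. For each $l\in\{1,\dots,L\}$ there is a group of $N$ agents, each with budget $b/N$. The types are as follows, and unlisted values are zero.

- A *reload* type has probability $1/2$. Agent $0$ has value $1$, and the helper has value $1/(2Q^L)$.
- Each agent in group $l$ has a private type of probability $\gamma Q^l/N$. That agent has value $8/Q^l$, and agent $0$ has value $1$.

The spread is $2Q^L$.

**2. Equilibria earn at most $4b$.** Group $l$ can win only if $Q^l\le8\rho\lambda_0$, and it then pays at most $\rho\gamma Q^l/\lambda_0$. Let $l^*$ be the largest such $l$, if there is one. The groups below $l^*$ pay in total at most
$$\sum_{l<l^*}8\rho^2\gamma Q^{l-l^*}\le16\rho^2\gamma/Q=b.$$
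Group $l^*$, agent $0$ and the helper each pay at most $b$. So $V\le4b$.

**3. A policy earns at least $Lb$.** The policy never invests. It cycles through phases $l=1,\dots,L$, each of clock length $H$. In phase $l$ it executes agent $0$ on reload queries when $\lambda_0<Q^l$, and it executes every winner from group $l$. It cancels everything else.

The helper never pays, so its multiplier stays at one. In phase $l$, while $\lambda_0\ge Q^l$, the multiplier $\lambda_0$ falls at rate $b$. While $\lambda_0<Q^l$, agent $0$ wins every reload query and pays at rate $1/(4Q^L)\ge\gamma/2\ge2b$. So $\lambda_0$ then rises at rate at least $b$.

Eventually $\lambda_0\le2Q^L$ forever. In each late phase, $\lambda_0$ therefore comes within $o(1)$ of $Q^l$ by clock time $H/3+o(1)$. It stays in $[Q^l/2,2Q^l]$ throughout the second half of the phase.

Fix an agent $i$ in group $l$, and let $d=LHb/N\le1/3$. Suppose $\lambda_i<1+3d$ throughout the second half of a late phase $l$. On its private type, its score exceeds $4/Q^l$. So it wins every such query and pays at least $1/(2Q^l)$ each time.

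Its payment rate is then at least $\gamma/(2N)=8Lb/N$. Its multiplier gains at least $3.5d-o(1)$ over the half phase, a contradiction.

Hence $\lambda_i\ge1+3d$ at some moment of every late phase $l$. Consecutive such moments are at most $2LH+o(1)$ apart. In between, $\lambda_i$ falls by at most $2d+o(1)$. So the projection in (2) is eventually inactive.

By (5), the agent's average payment tends to $b/N$ almost surely. Fatou's lemma gives $V^{\rm dd}\ge Lb\ge LV/4$. Part (a) then shows that $V>0$.

**4. Parameters.** Suppose $\Gamma\ge9$, and take $L=\lfloor\Gamma/9\rfloor\ge\Gamma/18$. Since $L\le\ln\Delta$ and $\ln(\rho\ln\Delta)\ge1$,
$$\ln(2Q^L)\le9L\ln(\rho\ln\Delta)\le\ln\Delta.$$
So the spread is at most $\Delta$, and $V^{\rm dd}\ge\Gamma V/72$.

Theorem 5.2 gives $V^{\rm dd}\ge V$ in every market. This also settles the case $\Gamma<9$, using two agents with equal positive values. □

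## C.5. Proof of Theorem 5.4

Types $\mathsf A$ and $\mathsf B$ each have probability $1/2$. Their value vectors are $(1,1,0)$ and $(0,1,2)$. The budgets are $(\delta,\beta,1)$, where $0<\delta\le\beta<1/2$.

**1. Equilibria.** Equilibria exist, for example with zero investment (Conitzer et al., 2022b). In any equilibrium, either $\lambda_1=1$ or agent 1 sometimes wins $\mathsf A$. In both cases $\lambda_1\le\rho\lambda_2$.

Type $\mathsf A$ is therefore always sold to agent 1 or 2 at a price of at least $1/(\rho\lambda_2)$. Their budgets give $1/(2\rho\lambda_2)\le2\beta$. Agent 3 then pays at most $\rho/(2\lambda_2)\le2\rho^2\beta$. Net revenue is at most $2\beta+2\rho^2\beta$. Fix $\beta$ so that this is at most $\varepsilon$.

**2. The policy.** Since $\rho>1$, we can choose
$$\frac1{2\beta}<\Lambda_1<\Lambda_2<\Lambda_3<\frac\rho{2\beta}.$$
Choose $\theta>0$ with $1/(2\Lambda_1)\le\beta-\theta$ and $\rho/(2\Lambda_3)\ge\beta+2\theta$. Let $\delta\le\theta$.

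The policy never invests on $\mathsf B$. Agent 3 therefore keeps $\lambda_3=1$, always wins $\mathsf B$, and pays $1/\lambda_2$. On $\mathsf A$ the policy alternates between two phases:

- *Push:* invest $\bar c$ in agents 1 and 2, until $\lambda_1\ge\Lambda_2$.
- *Release:* invest nothing, until $\lambda_1\le\Lambda_1$.

By Lemma 4.2, $\lambda_2\le\bar\Lambda$ for some $\bar\Lambda$ independent of $\delta$.

Consider a late push phase. Agent 2 pays only when $\lambda_2\le\lambda_1<\Lambda_2$. So, after clock time at most $\bar\Lambda/\beta$, both multipliers stay below $\Lambda_3$ for the rest of the phase. The price of $\mathsf A$ is then at least $\rho/\Lambda_3$, and $\lambda_1+\lambda_2$ rises at rate at least $\theta$. The phase ends within further clock time $2\Lambda_3/\theta+o(1)$.

Now consider a late release phase. Agent 2 pays at most $1/\Lambda_1$ per query of type $\mathsf A$. Away from the projection, $\lambda_2$ therefore falls at rate at least $\theta$. Thus $\lambda_2\le2$ from clock time $\bar\Lambda/\theta+o(1)$ until the phase ends. The phase lasts at least $(\Lambda_2-\Lambda_1)/\delta$, because $\lambda_1$ falls at rate at most $\delta$.

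**3. Revenue.** Call a round *good* if it lies in a release phase and has $\lambda_2\le2$. This is determined before the round's type is drawn.

The late rounds that are not good lie in intervals whose clock length is bounded independently of $\delta$. These intervals start at least $(\Lambda_2-\Lambda_1)/\delta$ apart. Over a clock window of fixed length, $\eta_t$ varies by a factor tending to one. Hence, almost surely, the rounds that are not good have upper density $O(\delta)$.

A good round earns at least $1/4$ in expectation, and any round earns at least $-\bar c$. The long-run revenue is thus at least $1/4-O(\delta)$, which exceeds $1/5$ for small $\delta$. □

# D. Omitted Proofs from Section 6

## D.1. Proof of Theorem 6.1(a)

Take $K=2$. The proof of (10) applies to every sale, and it needs only pairwise independence of membership in $S$. Label the agents by distinct nonzero vectors over $\mathbb F_2$. The $O(n)$ sets $S_a=\{k:\langle a,k\rangle=1\}$ then provide pairwise independence.

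Enumerate these sets and the $M_2$ values of $m$. By (10) and Step 1 of Appendix C.3, and letting $T\to\infty$, one of the resulting quotes has a schedule with profit at least $V^+/(8M_2)$. Lemma C.1 converts it into the required pair. It remains to check the running time.

**1. The best schedule.** For a given type and buyer, the least investment that reaches value $p$ is piecewise linear in $p$. So it suffices to use the breakpoints of this function and the endpoints of the allowed price interval. Any other entry is a mixture of two of these with the same mass and payment and no greater cost. The best schedule thus solves a linear program of polynomial size. Unprofitable entries are dropped.

**2. The conversion.** Program (8) is a network flow problem. A feasible flow is optimal exactly when its residual graph has no simple cycle of positive gain.

The gain of a simple cycle is the logarithm of a rational number of polynomial bit length. If positive, it is therefore at least $2^{-\mathrm{poly}}$. So solving (8) with the logarithms rounded to polynomially many bits gives an exactly optimal flow.

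Given that flow, the complementary slackness conditions are rational linear constraints on the numbers $1/\lambda_k$. A second linear program therefore finds $\lambda$. The rest of the construction in Lemma C.1 is explicit. □

## D.2. Proof of Theorem 6.1(b)

Zuckerman (2007) proved that, for every $\varepsilon'>0$, it is NP-hard to approximate the independence number $\alpha$ of an $N$-vertex graph within a factor $N^{1-\varepsilon'}$.

**1. The market.** Given a graph, fix an integer $d>2/\varepsilon$. Let $m=N^d$ and $Q=\lfloor\rho m\rfloor+1$. The types are the $d$-tuples of vertices, each with probability $1/m$. Number them by a bijection $f$ onto $\{1,\dots,m\}$. Write $x\sim y$ if $x_j$ and $y_j$ are adjacent for some coordinate $j$.

A *buyer* has budget $1$ and value $1$ for every type. For each tuple $x$ there is a *setter* with budget $1/m^2$. It has value $1$ for type $x$, value $Q^{f(y)}$ for each type $y\sim x$, and value zero otherwise. The spread is at most $\Delta=Q^m$.

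**2. Lower bound.** Let $I$ be a maximum independent set. Give multiplier $1$ to the buyer and to the setters in $I^d$. Give multiplier $Q^m$ to all other setters.

On a type $y\in I^d$, setter $y$ has score $1$ and no setter has a larger score. Sell these types to the buyer at price $1$, without investment, and cancel the others. Theorem 3.2 gives $mV\ge\alpha^d$.

**3. Upper bound.** Fix an equilibrium, and let $q_y$ be the largest unenhanced score of a setter on type $y$. The buyer can win $y$ only if $q_y\le\rho$, and it then pays at most $\rho\min\{1,q_y\}$. Call $y$ *valuable* if $1/m\le q_y\le\rho$.

First consider the valuable types $y$ for which setter $y$ attains $q_y$. If two of them satisfied $x\sim y$, then $q_y\ge Q/\lambda_x\ge Q/m>\rho$, which is impossible. So their projection on each coordinate is an independent set. There are at most $\alpha^d$ of them.

Every other valuable type satisfies $q_y=Q^{f(y)}h_{j,v}$ for some coordinate $j$ and vertex $v$, where
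$$h_{j,v}=\max_{x:\,x_j=v}1/\lambda_x.$$
Since $Q>\rho m$, for each $(j,v)$ at most one exponent places this product in $[1/m,\rho]$. So there are at most $dN$ such types.

The buyer pays at most $\rho/m$ on each type that is not valuable, and the setters' budgets total $1/m$. Therefore
$$\alpha^d\le mV\le\rho(\alpha^d+dN+1)+1\le4\rho dN\alpha^d.$$

An approximation of $V$ within $(\ln\Delta)^{1-\varepsilon}$ would approximate $\alpha$ within
$$\big(4\rho dN(m\ln Q)^{1-\varepsilon}\big)^{1/d}=O\big(N^{1-\varepsilon+1/d}\log N\big).$$
For large $N$ this is at most $N^{1-\varepsilon/2}$, and such an approximation is NP-hard. □
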